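# The Capacity of Semi-rigid Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which string languages are generated by semi-rigid categorial grammars, Marciniec's learnable subclass of the optimal grammars. Every context-free language whose factors grow at a rate below $2+\sqrt2$ is generated up to finitely many strings. This constant cannot be raised, even for regular languages. Over three letters, every context-free language with no string shorter than five is generated exactly. Over four letters, there is a regular language of which every semi-rigid sublanguage is an exponentially small part.

**Keywords** CATEGORIAL GRAMMAR, GENERATIVE CAPACITY, LEARNING, ENTROPY

## 1 Introduction

Categorial grammars are made learnable by restricting the lexicon, usually at some cost in expressive power. Building on the unification procedures of Buszkowski and Penn (1990), Kanazawa (1998) proved that the rigid and the $k$-valued grammars are learnable. He also showed that their string languages form a strict hierarchy. Vishnikin and Okhotin (2025) represent every context-free language as an inverse homomorphic image of a rigid one, although without an encoding even $a^+$ is not rigid. For context-free grammars the cost can be zero: the reversible grammars of Sakakibara (1992) are learnable from structures and generate all context-free languages.

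Marciniec (2005, 2007) introduced the *semi-rigid* grammars and proved them learnable from structures. They may assign any number of types to a word, so the limitations of $k$-valued grammars do not apply to them. It is therefore natural to ask whether they are a normal form for context-free languages, as reversible grammars are. We know of no earlier study of their string languages.

Roughly speaking, a semi-rigid grammar can tell two uses of a word apart only by the order and grouping in which the word takes its arguments. With $k$ arguments there are about $(2+\sqrt2)^k$ possibilities. This count does not settle the question, since a grammar is free to use long rules and to share categories among many strings. We prove that it nevertheless gives the exact threshold on the growth rate up to which all context-free languages are generated, apart from finitely many strings (Theorem 8). Since $3<2+\sqrt2<4$, the answer changes between three and four letters. Over three letters the exceptions can be confined to strings of length at most four, whatever the language, and the grammar can be found in polynomial time (Theorem 10).

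Several of our tools have earlier sources. The translation between rules and types goes back to Bar-Hillel et al. (1960). Normal forms with long terminal strings in the rules were studied by Blattner and Ginsburg (1982) and Maurer et al. (1983). Crespi Reghizzi and San Pietro (2019) spread grammar-dependent information over long blocks to obtain a Chomsky–Schützenberger theorem with a grammar-independent alphabet. What we add is a bound on the *number* of rules in terms of the growth of the language (Theorem 5), and a matching lower bound (Theorem 7).

## 2 Preliminaries

We work in the setting of Marciniec (2005). The elements of a finite alphabet $V$ are called *letters*, and string languages are subsets of $V^+$. A *structure* is a letter or an expression $(A_1,\dots,A_n)_i$, where $n\ge2$, $1\le i\le n$ and the $A_j$ are structures. Here $A_i$ is the *functor* and the other $A_j$ are *arguments*. *Types* are built in the same way from the *primitive* types, which are the variables and the constant $\mathsf S$. Substitutions fix $\mathsf S$.

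A *grammar* $G$ gives each letter $a$ a finite set of types $I_G(a)$. If $A_i$ has type $(t_1,\dots,t_n)_i$ and $A_j$ has type $t_j$ for all $j\ne i$, then $(A_1,\dots,A_n)_i$ has type $t_i$. Structures of type $\mathsf S$ are *sentences*, and $\mathsf L(G)$ is the set of their yields.

We write $\mathsf{Tp}(G)$ for the set of subtypes of assigned types, and $\mathsf{Tp}_a(G)$ for the set of those occurring as arguments. A member of $\mathsf{Tp}(G)$ is *useless* if it labels no node in any derivation of a sentence. This agrees with Marciniec's definition by rigid counterparts, because a rigid grammar gives a structure at most one type. A grammar is *optimal* if it has no useless type and no two distinct types of one letter are unifiable.

**Definition 1** A *step* is a pair $(p,q)\neq(0,0)$ of nonnegative integers. A *frame* is a finite sequence of steps. The sum $(p,q)$ of its steps is its *profile*, and $p+q$ is its *size*. For a type $t$ and a frame $\sigma$, define $t|\sigma$ by
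$$t|\varepsilon=t,\qquad (t_1,\dots,t_n)_i\,|\,(i-1,n-i)\sigma=t_i|\sigma ,$$
leaving it undefined in all other cases. There is exactly one frame $\mathsf{fr}(t)$ for which $t|\mathsf{fr}(t)$ is primitive. That primitive type is the *head* of $t$.

**Example 1** There are three frames of profile $(1,1)$, namely $(1,1)$, $(1,0)(0,1)$ and $(0,1)(1,0)$. They are the frames of
$$(y,x,z)_2,\qquad (y,(x,z)_1)_2,\qquad ((y,x)_2,z)_1 .$$
Assigned to $a$, each of these types expresses the rule $x\to y\,a\,z$.

**Definition 2** An optimal grammar $G$ is *semi-rigid* if any two distinct types $t_1,t_2$ of one letter satisfy the following conditions:

- (SR1) if $\mathsf{fr}(t_1)=\mathsf{fr}(t_2)$, then exactly one of $t_1,t_2$ has head $\mathsf S$;
- (SR2) there is no frame $\sigma$ for which both $t_1|\sigma$ and $t_2|\sigma$ belong to $\mathsf{Tp}_a(G)$.

These are conditions (9.23) and (9.24) of Marciniec (2005), stated in terms of frames. A language is *semi-rigid* if it equals $\mathsf L(G)$ for a semi-rigid $G$. It is *almost semi-rigid* if it differs from such a language in finitely many strings.

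**Definition 3** Let $f_L(n)$ be the number of strings of length $n$ that are factors (contiguous substrings) of strings of $L$. The *growth* of $L$ is
$$\mathsf{gr}(L)=\lim_n f_L(n)^{1/n}=\inf_{n\ge1} f_L(n)^{1/n}.$$

The limit exists and equals the infimum because $f_L$ is submultiplicative. Clearly $\mathsf{gr}(L)\le|V|$.

The *length* of a context-free rule is the length of its right-hand side. A context-free grammar is *reduced* if each rule is used in deriving some string of its language. The start symbol is $\mathsf S$ unless stated otherwise. Throughout,
$$\theta=2+\sqrt2 .$$

## 3 Frames and Rules

Let $s_k$ be the number of frames of size $k$.

**Proposition 1** *We have $s_k\le\theta^k$ and $\lim_k s_k^{1/k}=\theta$. Moreover, $s_k\ge3^k$ for $k\ge4$.*

**Proof** There are $j+1$ steps of size $j$, so $s_0=1$ and $s_k=\sum_{j=1}^k(j+1)s_{k-j}$. The series
$$P(x)=\sum_{j\ge1}(j+1)x^j=(1-x)^{-2}-1$$
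takes the value $1$ at $x=1/\theta$. Hence $s_k\le\theta^k$ by induction, and $\sum_k s_kx^k=1/(1-P(x))$ has radius of convergence $1/\theta$. As $s_{i+j}\ge s_is_j$, the limit exists, and so it equals $\theta$.

The generating function is $(1-x)^2/(1-4x+2x^2)$. Since $s_{k-1}\ge2s_{k-2}$, we get $s_k=4s_{k-1}-2s_{k-2}\ge3s_{k-1}$ for $k\ge3$. The sequence begins $1,2,7,24,82$, and $82\ge3^4$. □

**Proposition 2** *There is a prefix-free set $\mathcal F$ of frames with the following property. Let $1<\lambda<\theta$ and $d\in\mathbb N$. If $k$ is large enough, $p+q=k$ and $|p-q|\le d$, then $\mathcal F$ contains at least $\lambda^{k+1}$ frames of profile $(p,q)$.*

**Proof** Put $\mathsf l=(1,0)$ and $\mathsf r=(0,1)$. Write $k\geq 1$ in binary, replace $0$ by $\mathsf{ll}$ and $1$ by $\mathsf{rr}$, and append $\mathsf{lr}$. This gives a frame $H_k$ of size $h_k=O(\log k)$, and no $H_k$ is a prefix of another. Let $\mathcal F$ contain, for each $k$, the frames of size $k$ that begin with $H_k$. If one member of $\mathcal F$ is a prefix of another, they begin with the same $H_k$. They then have the same size, and so coincide.

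Let $j=\lfloor k/2\rfloor-d-h_k$. Some profile $(i,j-i)$ is shared by at least $s_j/(j+1)$ frames, and by symmetry so is $(j-i,i)$. Concatenation gives at least $(s_j/(j+1))^2=\theta^{k-o(k)}$ frames of profile $(j,j)$. Prefix each of them with $H_k$. Since $p,q\ge j+h_k$, we can append a fixed sequence of steps $\mathsf l,\mathsf r$ to reach the profile $(p,q)$. □

**Definition 4** A context-free grammar is *anchored* if each right-hand side contains exactly one occurrence of a letter, its *anchor*. The *rank* of a rule is the number of nonterminal occurrences on its right-hand side. For $c,\beta\ge1$, an anchored grammar is *$(c,\beta)$-sparse* if, for each $k$, it has at most $c\beta^k$ rules of rank $k$.

Each categorial grammar $G$ determines an anchored grammar $\Gamma(G)$ with nonterminals $\mathsf{Tp}_a(G)\cup\{\mathsf S\}$. Whenever $t\in I_G(a)$ and $t|\sigma$ is a nonterminal, $\Gamma(G)$ has the rule
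$$t|\sigma\ \to\ \alpha\,a\,\gamma .$$
Here $\alpha$ and $\gamma$ list the left and right arguments of $t$ passed along $\sigma$, those of earlier steps standing nearer to $a$. The rank of this rule is the size of $\sigma$.

Every structure is obtained by applying one letter successively to groups of arguments. By induction, a nonterminal $t$ therefore derives exactly the yields of the structures of type $t$. In particular, $\Gamma(G)$ generates $\mathsf L(G)$.

**Proposition 3** *If $G$ is semi-rigid, then $\Gamma(G)$ is $(2|V|,\theta)$-sparse.*

**Proof** Fix $a$ and $\sigma$. By (SR2), at most one $t\in I_G(a)$ has $t|\sigma\in\mathsf{Tp}_a(G)$. By (SR1), at most one has $t|\sigma=\mathsf S$. So there are at most $2|V|s_k$ rules of rank $k$. □

**Definition 5** A *framing* of a context-free grammar marks one occurrence of a letter in each rule $\rho=(X\to\alpha\,\underline a\,\gamma)$ and chooses a frame $\sigma_\rho$ of profile $(|\alpha|,|\gamma|)$, subject to two conditions:

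- (F1) the marked letter of a rule also has an unmarked occurrence in that rule;
- (F2) if distinct rules $\rho,\rho'$ have the same marked letter and $\sigma_\rho$ is a prefix of $\sigma_{\rho'}$, then it is a proper prefix and the left-hand side of $\rho$ is $\mathsf S$.

**Proposition 4** *If a reduced context-free grammar $\Delta$ has a framing, then its language is semi-rigid.*

**Proof** Regard the nonterminals other than $\mathsf S$ as variables. For each letter $b$ that occurs unmarked, take a new variable $x_b$, assign it to $b$, and replace the unmarked occurrences of $b$ by $x_b$. For each resulting rule $\rho=(X\to\alpha\,\underline a\,\gamma)$, assign to $a$ the type $t_\rho$ with frame $\sigma_\rho$, head $X$, left arguments $\alpha$ and right arguments $\gamma$. Call this grammar $G$.

All argument types of $G$ are primitive. Hence $\Gamma(G)$ consists of the modified rules and the rules $x_b\to b$, and $\mathsf L(G)$ is the language of $\Delta$. Every rule is used in some derivation, and a use of $\rho$ displays all subtypes of $t_\rho$. So no type is useless.

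Consider two types of a letter $a$. The types $x_a$ and $t_\rho$ are not unifiable, because by (F1) the first occurs properly in the second. For $t_\rho$ and $t_{\rho'}$, let $\sigma$ be the longest common prefix of their frames. By (F2), either $t_\rho|\sigma$ and $t_{\rho'}|\sigma$ are compound with different first steps, or one is $\mathsf S$ and the other is compound. In both cases unification fails. Thus $G$ is optimal.

Distinct types of one letter have distinct frames, which gives (SR1). If $t|\sigma$ is an argument type, it is primitive, so $\sigma=\mathsf{fr}(t)$. This gives (SR2). □

## 4 Rules and Growth

The two theorems of this section concern context-free grammars only. The first shows that the number of rules of each length need not grow much faster than the language.

**Theorem 5** *Let $L$ be context-free and $\lambda>\max(1,\mathsf{gr}(L))$. For every large enough $m$, the language $\{w\in L:|w|\ge m\}$ has a reduced context-free grammar in which:*

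1. *every rule has length at least $m$;*
2. *no right-hand side contains two adjacent nonterminals;*
3. *for each $\ell$, at most $\lambda^\ell$ rules have length $\ell$.*

**Proof** Let $\Gamma$ be a grammar for $L$ in Chomsky normal form, with $Q$ nonterminals and start symbol $A_0$. Choose $\mu\in[1,\lambda)$ and $C\ge1$ with $f_L(j)\le C\mu^j$ for all $j\geq0$. Then choose $\delta\in(0,1]$ and an integer $K\ge1$ such that
$$\nu:=\mu(1+\delta)^2<\lambda,\qquad (CQ/\delta)^{1/(2K)}\le1+\delta .$$
These choices do not depend on $m$. Put $M=m+2K$.

*The grammar.* Its nonterminals are $\mathsf S$ and the triples $[u,A,v]$, where $A$ is a nonterminal of $\Gamma$ and $u,v\in V^K$. A triple stands for a phrase $A$ whose first and last $K$ letters have already been written.

A *pattern* is a string
$$\pi=x_0\;u_1[u_1,B_1,v_1]v_1\;x_1\cdots u_h[u_h,B_h,v_h]v_h\;x_h\qquad(h\ge0,\ x_i\in V^*)$$
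containing at least $M$ and fewer than $3M$ letters. It is an *$A$-pattern* if $A\Rightarrow^*x_0B_1x_1\cdots B_hx_h$ in $\Gamma$. Note that every pattern begins and ends with $K$ letters. The rules are:

- $[u,A,v]\to\alpha$, whenever $u\alpha v$ is an $A$-pattern;
- $\mathsf S\to\pi$, for each $A_0$-pattern $\pi$;
- $\mathsf S\to w$, for each $w\in L$ with $m\le|w|<M$.

There are finitely many rules, and they satisfy 1 and 2. By induction on derivations, $[u,A,v]\Rightarrow^*w$ implies $A\Rightarrow^*uwv$ in $\Gamma$, for $w\in V^*$. It follows that $\mathsf S$ derives only strings of $L$, each of length at least $m$.

*Completeness.* We show by induction on $|w|$ that if $A\Rightarrow^*w$ in $\Gamma$ and $|w|\ge M$, then some $A$-pattern derives $w$. Fix a derivation tree of $w$ from $A$, and call a node *heavy* if its yield has at least $M$ letters. Starting from the root, repeatedly replace a heavy node by its two children, and at once replace each child that is not heavy by its yield.

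At each stage we have a form $x_0B_1x_1\cdots B_hx_h$ with all $B_i$ heavy. Give it the weight $2Kh+|x_0\cdots x_h|$. The weight is initially $2K<M$. It rises by less than $2M$ at each step, and it equals $|w|\geq M$ if no heavy node remains. Stop as soon as it is at least $M$. It is then less than $3M$.

Write the yield of each remaining $B_i$ as $u_iw_iv_i$ with $|u_i|=|v_i|=K$. This yield has at least $M$ letters and is shorter than $w$, so some $B_i$-pattern derives it. That pattern must begin with $u_i$ and end with $v_i$. Hence $[u_i,B_i,v_i]\Rightarrow^*w_i$, and the $A$-pattern built from the $x_i,u_i,B_i,v_i$ derives $w$.

Thus the grammar generates the required language. Delete the unused rules to make it reduced.

*Counting.* Associate with a rule $[u,A,v]\to\alpha$ the string $\pi=u\alpha v$, and with an $\mathsf S$-rule its right-hand side $\pi$. In every sentential form, each occurrence of $[u,A,v]$ is immediately preceded by $u$ and followed by $v$, by induction on the derivation. So the string $\pi$ of a surviving rule is a factor of a sentential form that derives a string of $L$. Its maximal blocks of letters are therefore factors of strings of $L$.

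The string $\pi$ is determined by these blocks and by the middle components $B_i$ of its nonterminals. If it has length $n$, it contains at most $n/(2K)$ nonterminals. The number of such strings of length $n$ is thus at most
$$\sum_{h\le n/(2K)}\binom nh Q^hC^{h+1}\mu^n\ \le\ C\mu^n\,(CQ/\delta)^{n/(2K)}\sum_h\binom nh\delta^h\ \le\ C\nu^n. \tag{1}$$
A rule for $[u,A,v]$ is determined by $A$ and $\pi$. Hence at most $C\nu^\ell+QC\nu^{\ell+2K}$ rules have length $\ell$. If $m$ is large enough, this is at most $\lambda^\ell$ for all $\ell\ge m$. □

For the lower bound we need languages in which short phrases cannot be exchanged and long phrases reveal their position. We obtain them from two standard devices of coding theory, interleaved checksums and synchronization markers.

**Proposition 6** *Let $1\le\lambda_1<\lambda_2\le|V|$. For arbitrarily large $n$ there are a set $F\subseteq V^n$ and an integer $b$ with $1\le b<n$ such that $\lambda_1<|F|^{1/n}<\lambda_2$ and:*

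- (a) *two strings of $F^+$ of equal length that agree outside an interval of at most $b$ positions are equal;*
- (b) *if $xzy,\ x'zy'\in F^+$ and $|z|\ge b$, then $|x|\equiv|x'|\pmod n$.*

**Proof** Identify $V$ with the integers modulo $|V|\geq2$. For $g\ge4$ put
$$C_i=0^{g+i}(1V^{g-1})^g\,1\quad(1\le i\le g),\qquad E=C_1C_2\cdots C_g,\qquad b=2(g+1)^2 .$$
Call the members of the $C_i$ *cells*. A cell has at most $(g+1)^2$ letters. The strings of $E$ have a common length $n$ with $b<g^3\le n\le g(g+1)^2$, and $|E|=|V|^{g^3-g^2}$.

In a string of $E^+$, any $b$ consecutive positions include a whole cell and the letter before it. They therefore contain a factor $10^{g+i}1$ with $1\leq i\leq g$. The zeros of such a factor can only be the initial zeros of a cell of $C_i$, since all other runs of zeros are shorter than $g$. This fixes its position modulo $n$, so (b) holds for every subset of $E$.

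The *checksum* of $w_1\cdots w_n\in E$ is the vector of the $b$ sums $\sum_{j\equiv i\ (\mathrm{mod}\ b)}w_j$, computed in $V$. Some checksum is shared by a set $E'$ of at least $|V|^{g^3-g^2-b}$ strings. A nontrivial change within $b$ consecutive positions alters the checksum. Applying this to each block of length $n$ gives (a) for every subset of $E'$.

Finally, $|E'|^{1/n}\to|V|$ as $g\to\infty$. For large $g$, any subset $F\subseteq E'$ with $\lfloor\lambda_1^n\rfloor+1$ elements will do. □

The language $F^+$ has $|F|^{N/n}$ strings of each positive length $N$ divisible by $n$, and at most $n|F|^{N/n+2}$ factors of any length $N$. So $\mathsf{gr}(F^+)=|F|^{1/n}$.

**Theorem 7** *Let $c,\beta\ge1$, $\epsilon>0$ and $1\le\lambda_1<\lambda_2\le|V|$. There is a language $R=F^+$, with $F\subseteq V^n$, $n\ge5$ and $\lambda_1<\mathsf{gr}(R)<\lambda_2$, that has the following property. If a $(c,\beta)$-sparse grammar generates only finitely many strings outside $R$, then it generates at most $(\beta+\epsilon)^N$ strings of each large enough length $N$.*

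**Proof** Choose an integer $K\ge2$ so large that $\delta=2/K$ satisfies
$$\beta\,c^{\delta}(e/\delta)^{2\delta}\le\beta+\epsilon .$$
A $(c,\beta)$-sparse grammar has at most $P=cK\beta^K$ rules of rank less than $K$. Take $n,b,F$ from Proposition 6 with $n\ge\max(5,KP)$.

Fix a grammar as in the statement. Let $N>b$ be so large that all generated strings of length at least $N$ lie in $R$. We may assume that $n$ divides $N$. Consider the derivation trees of the strings of length $N$. By a *node* we mean a node labelled by a nonterminal. It is *short* if its yield has at most $b$ letters, and *long* otherwise.

Take two nodes with the same label, in the same tree or in different trees. Let them give the factorizations $xzy$ and $x'z'y'$, where $z,z'$ are their yields and $|z|\le|z'|$. The string $xz'y$ is generated and has length at least $N$, so it lies in $R$. This has three consequences.

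1. We have $|z|\equiv|z'|\pmod n$.
2. If both nodes are short, then $|z|=|z'|$ because $b<n$, and so $z=z'$ by (a).
3. If both nodes are long, then $|x|\equiv|x'|\pmod n$, by (b) applied to $xz'y$ and $x'z'y'$.

We next bound the number of long nodes in one tree. Each node contributes one anchor, so there are $N$ nodes and their ranks sum to $N-1$. At most $N/K$ nodes therefore have rank $K$ or more.

Suppose that two long nodes use the same rule. By 3, their yields begin at congruent positions modulo $n$. By 1, corresponding children have yields of congruent lengths. Hence the two anchors occupy congruent positions. So each rule is used at no more than $N/n$ long nodes, and the number of long nodes is at most
$$N/K+PN/n\le\delta N .$$

Now delete everything below the short nodes. List the remaining nodes in preorder, writing the rule used for each long node and a blank for each short one. This list has at most $N$ entries and determines the pruned tree, including its labels. By 2, it determines the generated string.

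A list containing $J$ rules is specified by the positions of the rules, their ranks, and the rules themselves. Its length is one more than the sum of the ranks. There are at most $\binom NJ$ choices of positions. The ranks are positive and sum to at most $N$, which leaves at most $\binom NJ$ choices. Given the ranks, there are at most $c^J\beta^N$ choices of rules. Since $\sum_{J\le\delta N}\binom NJ\le(e/\delta)^{\delta N}$, the number of generated strings of length $N$ is at most
$$\sum_{J\le\delta N}\binom NJ^2c^J\beta^N\le\big((e/\delta)^{2\delta}c^\delta\beta\big)^N\le(\beta+\epsilon)^N .\qquad\square$$

## 5 Semi-rigid Languages

**Theorem 8**

1. *Over any alphabet, every context-free language of growth less than $2+\sqrt2$ is almost semi-rigid.*
2. *Let $|V|\ge4$ and $2+\sqrt2<\lambda_0\le\lambda_1<\lambda_2\le|V|$. There is a regular language $R\subseteq V^+$ with $\lambda_1<\mathsf{gr}(R)<\lambda_2$ that is not almost semi-rigid. Moreover, every semi-rigid language with only finitely many strings outside $R$ has at most $\lambda_0^N$ strings of each large enough length $N$.*

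**Proof** 1. Choose $\lambda$ with $\max(1,\mathsf{gr}(L))<\lambda<\theta$, and put $d=2|V|+2$. Take $m\ge d$ so large that Theorem 5 applies and the conclusion of Proposition 2 holds for all $k\ge m-1$. Let $\Delta$ be the grammar of Theorem 5.

No two nonterminals are adjacent, so the $d$ central symbols of any right-hand side include at least $|V|+1$ letters. Two of these are equal. Mark one of the two, so that (F1) holds. In a rule of length $k+1$, the marked letter has $p$ symbols on its left and $q$ on its right, where $p+q=k$ and $|p-q|\le d$.

There are at most $\lambda^{k+1}$ rules of this length. By Proposition 2 we can give all rules distinct frames from $\mathcal F$ with the required profiles. As $\mathcal F$ is prefix-free, (F2) holds. By Proposition 4, $\{w\in L:|w|\ge m\}$ is semi-rigid.

2\. Apply Theorem 7 with $c=2|V|$, $\beta=\theta$ and $\epsilon=\lambda_0-\theta$. Proposition 3 gives the stated bound. Since $R$ has more than $\lambda_1^N$ strings of length $N$ for infinitely many $N$, it is not almost semi-rigid. □

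The constant $c$ in Theorem 7 is arbitrary. Allowing any fixed number of rules for each letter and frame would therefore leave the threshold unchanged. For a $k$-valued grammar $G$, the grammar $\Gamma(G)$ is $(k|V|,1)$-sparse. So each class of $k$-valued grammars misses regular languages of growth arbitrarily close to $1$, even up to finitely many strings.

In part 1, the number $m$ depends on the language. Over three letters this dependence can be removed.

**Proposition 9** *Let $|V|=3$ and $k\ge4$. The grammar with the rules $\mathsf S\to w$, for all $w\in V^{k+1}$, has a framing.*

**Proof** Let $V=\mathbb Z_3$. Adding a constant to all letters divides $V^{k+1}$ into $3^k$ orbits of three strings each. Call a position of a string *single* if its letter occurs nowhere else in the string. This depends only on the orbit, and a string of length $k+1$ has at most two single positions.

Join an orbit to a frame of profile $(p,k-p)$ if position $p+1$ is not single. We verify Hall's condition for a nonempty set $O$ of orbits.

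If no position is single in all members of $O$, then every frame of size $k$ is joined to $O$. There are $s_k\ge3^k\geq|O|$ such frames.

Otherwise, fix a position that is single in all members of $O$. Each member has a representative with $0$ in that position and $1$ or $2$ elsewhere, so $|O|\le2^k$. Any one orbit is joined to all frames of at least $k-1\ge3$ profiles. Each profile $(p,k-p)$ has at least $2^{k-1}$ frames: cut $\mathsf l^p\mathsf r^{k-p}$ into nonempty segments and sum each segment. So $O$ has at least $2^k$ neighbours.

By Hall's theorem, the orbits can be matched to distinct frames. Give each string the frame of its orbit and mark the corresponding position. Then (F1) holds. The three strings of an orbit have different marked letters, and all frames have size $k$, so (F2) holds too. □

**Theorem 10** *All context-free languages over $V$ with no string shorter than five are semi-rigid if and only if $|V|\le3$. In that case, a semi-rigid grammar for such a language can be computed from a context-free grammar in polynomial time.*

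**Proof** For $|V|\ge4$, the language $R$ constructed for Theorem 8 is a counterexample, since $n\geq5$.

Let $|V|\le3$ and let $L$ be as stated. Then $\mathsf{gr}(L)\le3<\theta$. Take $m$ and the framed grammar $\Delta$ from the proof of Theorem 8. Add the rules $\mathsf S\to w$ for $w\in L$ with $|w|<m$, marked and framed as in Proposition 9 (applied to a three-letter alphabet containing $V$). The result is a reduced grammar for $L$ satisfying (F1).

The new frames have size at most $m-2$, and the old ones have size at least $m-1$. Suppose that $\sigma_\rho$ is a prefix of $\sigma_{\rho'}$ for distinct rules with the same marked letter. If $\rho$ were old, then $\rho'$ would be old too, which is impossible. So $\rho$ is new, its left-hand side is $\mathsf S$, and the two frames differ. Thus (F2) holds, and Proposition 4 applies.

For the time bound, fix $C=1$, $\mu=3$, $\delta=1/20$ and $\lambda=3.4$ in the proof of Theorem 5. Then $K$ and $m$ can be taken to be $O(\log(Q+1))$. With these constants, (1) counts all patterns of length $n$, whether or not they survive reduction. Hence there are polynomially many patterns, and parsing decides which are $A$-patterns. The frames and short strings involved number $2^{O(m+K)}$, which is also polynomial. They can be listed, and the matchings found, in polynomial time. □

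**Example 2** Some restriction on short strings is necessary, since no optimal grammar generates $\{a,aa\}$. Suppose that $G$ does. Then $\mathsf S\in I_G(a)$. Choose a smallest $t\in I_G(a)$ such that $(\mathsf S,t)_1$ or $(t,\mathsf S)_2$ is in $I_G(a)$. If $t=\mathsf S$, then $aaa$ is generated. If $t$ is a variable, it unifies with $\mathsf S$. So $t=(t_1,\dots,t_n)_i$.

No $t_j$ is useless. We can therefore apply $a$, with type $t$, to suitable arguments and insert the result into a sentence. That sentence has at most two letters, so $n=2$, $t_i=\mathsf S$, and the argument of $t$ is a type of $a$. This contradicts the minimality of $t$. We do not know whether five is the least bound that works in Theorem 10.

Kanazawa (1998) showed that the $k$-valued grammars can be learned from strings as well as from structures. This does not carry over.

**Corollary 11** *Over any nonempty alphabet, the class of semi-rigid grammars is not learnable from strings.*

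**Proof** By Theorem 10, the languages $\{a^i:5\le i\le j\}$ and their union are semi-rigid. A class containing an infinite ascending chain and its union is not identifiable from positive data (Gold 1967; Kanazawa 1998). □

Categorial grammars are often defined with one argument per application. Our proofs cover every such restriction.

**Corollary 12** *Admit only types that take at most $r$ arguments in each application. Let $\theta_r>1$ be defined by $\sum_{j=1}^r(j+1)\theta_r^{-j}=1$. Then Theorem 8 holds with $\theta_r$ in place of $2+\sqrt2$, and with $|V|>\theta_r$ in place of $|V|\ge4$.*

**Proof** Count only frames whose steps have size at most $r$. The first two assertions of Proposition 1 hold for $\theta_r$, with $P(x)$ truncated at degree $r$. These frames include $\mathsf l$ and $\mathsf r$, and they are closed under concatenation and under exchanging left and right. The proofs of Propositions 2–4 and Theorem 8 use nothing else about the supply of frames. □

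Here $\theta_1=2$, $\theta_2=3$ and $\theta_3\approx3.28$. With the ordinary slashes, therefore, every two-letter context-free language that avoids some factor is almost semi-rigid, while some three-letter regular language is not. We leave open the case of growth exactly equal to the threshold.

Finally, let $\varphi$ be the learning function of Marciniec (2005, Theorem 30). By Theorem 10, every three-letter context-free language with no string shorter than five is the yield of a set of structures that $\varphi$ learns. Marciniec observes that $\varphi$ can also converge to grammars that are not semi-rigid. This does not take it past the threshold.

**Proposition 13** *Let $R$ be the language constructed for Theorem 8. No set of structures over $V$ learned by $\varphi$ has a yield that differs from $R$ in only finitely many strings.*

**Proof** On a finite sample $D$, the function $\varphi$ returns a substitution instance $\eta[\mathsf{GF}(D)]$ of the general form of $D$. The general form gives each occurrence of a letter a type with pairwise distinct variables and primitive arguments. The frame of this type records the successive applications of that occurrence, and its head is $\mathsf S$ or a variable. The substitution $\eta$ identifies any two types of one letter that are alphabetic variants. So the type of an occurrence in $\eta[\mathsf{GF}(D)]$ depends only on its letter, its frame, and whether it heads the sentence.

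Suppose that $\varphi$ converges to a correct grammar $G$ on an enumeration of a set of structures. By the preceding paragraph, the yields of each long enough initial segment are generated by a subgrammar of $\Gamma(G)$ with at most $2|V|s_k$ rules of each rank $k$. As $\Gamma(G)$ has finitely many subgrammars, one of them serves for infinitely many segments, and so generates all of $\mathsf L(G)$. It is $(2|V|,\theta)$-sparse. By Theorem 7 and the choice of $R$, its language differs from $R$ in infinitely many strings. □
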